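# An Uncertainty Principle for Ensemble Robustness and Generalization of Stochastic Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zahavy et al. (2016) proposed that a stochastic learner generalizes when its hypotheses are, on average, insensitive to perturbations of the training inputs. Bounds of this kind pay for a partition of the input space, whose size is typically exponential in the dimension $d$. We show that for networks with Gaussian weights the dimension helps instead. Our main result is an uncertainty principle that allows trained means, noise in every layer and arbitrary data. If the population errs with probability $p$ at a random perturbation of relative size $\theta$, and a sampled network is correct on the whole ball with probability $q$, then $pq\le13e^{-w^2/2}$. Here $w$ has order $\theta\sqrt d$ unless some layer collapses the perturbations, which we rule out for a broad class of trained ReLU networks. As a consequence, when the means are averaged over subsamples, ensemble robustness divides the PAC-Bayes complexity by $\theta^2d$. This factor is optimal, and the bound fails without averaging. We also show that an ensemble of imperfect members needs order $\theta^2d$ of them to be robust. For first-layer noise, we obtain the sharp constant and a polynomial-time attack.

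## 1 Introduction

Deep networks fit their training sets, predict well on new data, and change their predictions under very small input perturbations (Szegedy et al., 2014). Capacity does not explain the second fact, since the same networks can fit random labels (Zhang et al., 2017). The third fact seems to exclude an explanation through robustness (Xu and Mannor, 2012).

Zahavy et al. (2016) suggested studying the *population* of hypotheses produced by a randomized algorithm. They defined ensemble robustness, found that it correlates with test error, and proposed ensembles as a defense. Their work raises three questions. Why should the members be fragile when the population is accurate? When does robustness on the training set certify generalization in high dimension? How many members make an ensemble robust?

In this work, we answer these questions for networks with Gaussian weights, such as those produced by Bayes-by-backprop (Blundell et al., 2015). All three answers come from one inequality (Theorem 1): **a sampled network can be robust only where the population is exponentially close to unanimous.** Accuracy requires the fraction $p$ of dissenting members to be small. Robustness at relative radius $\theta$ requires $p\le e^{-\Omega(\theta^2d)}$.

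Read in the other direction, robustness at a training point gives a margin of order $\theta\sqrt d$ in weight space. For means averaged over half-samples, Theorem 3 turns this margin into the bound
$$\text{test error}\;\le\;\text{adversarial training error}+O\!\left(\sqrt{\frac{\mathrm{KL}}{n\,\theta^2d}}+\frac1{\sqrt n}+e^{-\Omega(\theta^2d)}\right).$$
Here KL is the average divergence of the individual runs from a prior, and test inputs are randomly perturbed before classification. The data distribution and the underlying training procedure are arbitrary. The PAC-Bayes bound is informative for $\mathrm{KL}\ll n$, whereas this one is informative for $\mathrm{KL}\ll n\theta^2d$.

## 2 Related Works

Kawaguchi et al. (2022) essentially replaced the partition size in robustness bounds by the number of occupied cells. This number is still $n$ when the training points are well separated. PAC-Bayes bounds (Dziugaite and Roy, 2017) gain from a margin by enlarging the weight noise. This works for linear predictors (Langford and Shawe-Taylor, 2002), but costs width and norm factors in deep networks (Neyshabur et al., 2018). Bubeck and Sellke (2021) and von Berg et al. (2026) gain a factor $d$ from robustness by assuming that the *data* are isoperimetric. We obtain it from the weight noise. Our averaging step rests on the stability of bagging (Soloff et al., 2024).

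Adversarial examples at relative distance about $1/\sqrt d$ exist in untrained networks (Daniely and Schacham, 2020; Bartlett et al., 2021; Montanari and Wu, 2023; Daniely, 2025; Daniely and Mehalel, 2026). Results for trained networks assume structure in the data, such as a low-dimensional span (Melamed et al., 2023; Rabinovich and Weiss, 2026). Under a similar assumption, Bortolussi et al. (2022) show that posterior averaging can cancel the gradients of fragile samples. Ford et al. (2019) deduce adversarial examples from the errors of a fixed network under input noise. We deduce them from disagreement between sampled networks.

Our closest mathematical predecessor is Neeman's (2014) multi-set version of Borell's noise stability theorem. For one isotropic layer, our Lemma 2 is his theorem, and we reuse his Hessian computation. We extend the result to correlations that are random, matrix-valued and determined by earlier layers. The martingale viewpoint follows Eldan (2015).

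## 3 Preliminaries

**Problem setup.** The training set $\mathbf s$ consists of $n$ i.i.d. examples $s_i=(x_i,y_i)\sim\mathcal D$, with $x_i\in\mathbb R^d\setminus\{0\}$. The loss $\ell$ is the 0–1 loss. Fix $0<\theta\le\pi/4$ and let $B(x)=\{z:\|z-x\|\le\theta\|x\|\}$. Let $\nu_x$ be the law of
$$z_u=x\cos\theta+u\,\|x\|\sin\theta\in B(x),$$
where $u$ is a uniform unit vector orthogonal to $x$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Constants $c,C,C_0,\dots$ are positive and absolute unless stated otherwise. All maps are Borel, and probability spaces are complete.

**Randomized networks.**

**Definition 1 (Gaussian network).** A Gaussian network $\Delta$ has independent weight blocks $\omega_i\sim\mathcal N(\mu_i,\Sigma_i)$, $i=1,\dots,m$. A draw $h\sim\Delta$ computes
$$a_i=X_i(z,a_1,\dots,a_{i-1})\,\omega_i,\qquad h(z)=F(z,a_1,\dots,a_m),$$
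where $F$ and the matrix-valued maps $X_i$ are arbitrary.

A block may be a neuron, a filter or a whole layer. Activations, normalization and skip connections are part of $X_i$ and $F$. The adversary attacks a draw after it has been sampled.

**Robustness and generalization.** The test error and the adversarial training error are
$$\mathcal L(\Delta)=\mathbb P_{(x,y)\sim\mathcal D,\;z\sim\nu_x,\;h\sim\Delta}\{h(z)\ne y\},\qquad \ell_{\rm adv}(\Delta)=\frac1n\sum_{i}\mathbb E_h\max_{z\in B(x_i)}\ell(h,(z,y_i)).$$
The ensemble robustness of Zahavy et al., with balls in place of cells and averaged over the sample, is
$$\bar\epsilon=\frac1n\sum_i\mathbb E_h\max_{z\in B(x_i)}\big|\ell(h,(z,y_i))-\ell(h,s_i)\big|.$$
Thus $\ell_{\rm adv}\le\ell_{\rm emp}+\bar\epsilon$, where $\ell_{\rm emp}$ is the expected training error.

For a partition into $K$ cells, the argument of Xu and Mannor bounds the generalization gap by the robustness plus $O(\sqrt{K/n})$. Theorem 1 of Zahavy et al. omits $K$, and it cannot hold in that form. On a finite sample space, singleton cells give $\bar\epsilon=0$ for every algorithm, including one that memorizes coin flips. Some further quantity must therefore enter.

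## 4 Ensemble Robustness and Unanimity

On input $z$, block $i$ reads its standardized noise only through the subspace $S_i(z)=\operatorname{range}(\Sigma_i^{1/2}X_i^\top)$. Let
$$c_i(z,z')=\big\|P_{S_i(z)}P_{S_i(z')}\big\|_{\rm op},$$
where $P_S$ is the orthogonal projection onto $S$. For an isotropic neuron, this is the absolute cosine between the representations of $z$ and $z'$. It is random, since it depends on the earlier blocks.

**Definition 2 (Resolution).** The network $\Delta$ has resolution $w$ at a distribution $\nu$ if $w=\alpha\sqrt k$ for some $\alpha\in(0,1]$ and $k>0$ such that, for independent $z,z'\sim\nu$ and $h\sim\Delta$,
$$\mathbb P\Big\{\max_i c_i(z,z')>1-\alpha^2\Big\}\le e^{-8k}.$$

The condition says that two random perturbations rarely look alike to any noisy block. It involves neither $F$ nor the labels. All proofs for this section are in the supplementary material.

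**Theorem 1 (Uncertainty principle).** *Let $\Delta$ have resolution $w$ at $\nu$, let $\nu(B)=1$, and let $E$ be a set of outputs. Put*
$$p=\mathbb P_{h,\,z\sim\nu}\{h(z)\in E\},\qquad q=\mathbb P_h\{h(z)\notin E\text{ for all }z\in B\}.$$
*Then*
$$\sqrt{\ln(1/p)}+\sqrt{\ln(13/q)}\;\ge\;w .$$
*In particular, $pq\le13e^{-w^2/2}$.*

There is no further dependence on depth, width or the size of the means. Taking $E$ to be the set of wrong labels shows that a robust member forces an almost unanimous population. Taking $E=\{y'\}$ shows that almost every draw can be driven to any label $y'$ with vote share at least $e^{-w^2/4}$. The next theorem bounds the resolution of trained networks.

**Theorem 2.** *Fix $\Lambda\ge1$ and any $x\ne0$.*

*(a) Suppose every block is a neuron $\langle\omega_i,z\rangle$ whose covariance has condition number at most $\Lambda^2$. Then, for any means and any $F$, the network has resolution $\sin\theta\sqrt{d-1}/(16\Lambda)$ at $\nu_x$.*

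*(b) Consider a fully connected, bias-free ReLU network with $L$ weight layers and independent Gaussian weights. Suppose the standard deviations in layer $l$ lie in $[\sigma_l,\Lambda\sigma_l]$. Suppose each hidden layer, of width $m_l$, has a mean matrix satisfying $\|M_l\|_{\rm op}\le\Lambda\sigma_l\sqrt{m_l}$. The means of the last layer are arbitrary. If $d_*=\min(d-1,m_1,\dots,m_{L-1})\ge C_\Lambda\ln(2L)$, then the network has resolution $c_\Lambda^L\,\theta\sqrt{d_*}$ at $\nu_x$.*

In (b), the learned matrices may be as large in spectral norm as a constant multiple of the noise, so the features can change substantially.

We now turn to generalization. Fix the architecture and invertible covariances before seeing the data. Write $\Delta_\mu$ for the network with means $\mu$, and $\|\mu\|_\Sigma^2=\sum_i\mu_i^\top\Sigma_i^{-1}\mu_i$.

Let $\mathcal B$ be any randomized procedure that maps $\lfloor n/2\rfloor$ examples to a square-integrable mean vector. For a uniformly random subsample $A$ of that size, in random order, put
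$$\bar\mu=\mathbb E\,\mathcal B(A),\qquad V(\mathbf s)=\mathbb E\,\|\mathcal B(A)-\bar\mu\|_\Sigma^2 .$$
For every prior $\Delta_{\mu_0}$ we have $V(\mathbf s)\le2\,\mathbb E\,\mathrm{KL}(\Delta_{\mathcal B(A)}\|\Delta_{\mu_0})$, with the divergence taken between weight distributions.

**Theorem 3 (Ensemble robustness implies generalization).** *Fix $w,V>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathbf s$, the following holds. If $V(\mathbf s)\le V$, then every $\mu$ with $\|\mu-\bar\mu\|_\Sigma\le w/16$ for which $\Delta_\mu$ has resolution $w$ at each $\nu_{x_i}$ satisfies*
$$\mathcal L(\Delta_\mu)\le\ell_{\rm adv}(\Delta_\mu)+14e^{-w^2/16}+C\sqrt{\Big(1+\frac V{w^2}\Big)\frac{\ln(2/\delta)}n}.$$

Every quantity on the right is determined by the training set. The average of $T$ independent runs has mean squared distance $V(\mathbf s)/T$ from $\bar\mu$, so order $1+V/w^2$ runs suffice. Averaging also preserves the spectral condition of Theorem 2(b). For those networks, at fixed depth and widths at least $d$, we obtain the bound announced in the introduction.

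Averaged weights need not fit the data, although they often do after fine-tuning from a common starting point (Wortsman et al., 2022). When they do not, this shows up in $\ell_{\rm adv}$.

An ensemble of Gaussian networks is itself a Gaussian network, so Theorem 1 also limits ensembles as a defense.

**Corollary 1 (Ensemble size).** *Let $\Delta$ have resolution $w\ge6$ at $\nu_x$, and let $p=\mathbb P_{h,z\sim\nu_x}\{h(z)=y'\}\in(0,1/2]$. Combine $T$ independent draws by any rule that outputs $y'$ whenever all members do. If the ensemble avoids $y'$ on all of $B(x)$ with probability at least $1/2$, then*
$$T\ge\frac{w^2}{8\ln(1/p)}.$$

When no block contracts angles, the constant in Theorem 1 can be made sharp.

**Theorem 4.** *Suppose that $c_i(z,z')\le\cos\angle(z,z')$ almost surely, for all $i$ and all $z,z'$ in the support of $\nu_x$. Define $p>0$ and $q$ as in Theorem 1, with $\nu=\nu_x$ and $B=B(x)$. Then for every $\eta\in(0,1)$,*
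$$q\le\Phi\!\left(\frac{\Phi^{-1}\big(1-(1-\eta)p\big)-(1-\eta)\sin\theta\sqrt{d-1}}{\cos\theta}\right)+\frac{2e^{-\eta^2(d-1)/4}}{\eta p}.$$

For $\theta=t/\sqrt d$ and $p\to\Phi(-\psi)$, this gives $q\le\Phi(\psi-t)+o(1)$, which a single neuron attains.

The hypothesis holds for $h(z)=F\big((M+\sigma G)z\big)$, with $G$ a standard Gaussian matrix and any $M$ and $F$. Suppose also that $\|M\|_{\rm op}=o(\sigma\sqrt d)$. Then the laws of $(M+\sigma G)z_u$ and $(M+\sigma G)x$ are $o(1)$ apart in total variation, uniformly in $u$. So for large $t$ almost every member has an adversarial example, while each such point fools only a fraction $p+o(1)$ of the population. This is the picture that Zahavy et al. described.

In this setting the adversarial examples can be found efficiently, even when $F$ has no useful gradients.

**Theorem 5.** *Let $h(z)=F(z,Gz)$, with $G$ an $m\times d$ standard Gaussian matrix. Suppose that $\mathbb P_{h,z\sim\nu_x}\{h(z)\in E\}\ge p_0$ and $\theta\sqrt d\ge C\sqrt{\ln(2/p_0)}$. There is an algorithm that, given $x,\theta,p_0,G$ and oracle access to $\mathbf 1\{F\in E\}$, finds $z\in B(x)$ with $h(z)\in E$ with probability at least $0.9$ over $G$ and its own randomness. It uses $\mathrm{poly}(m,d,1/p_0)$ queries and real arithmetic operations in expectation.*

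## 5 Examples

We report no simulations. This section instead gives explicit networks showing that the bounds and their hypotheses are of the right form.

### 5.1 Settings

Let $1/\sqrt d\le\theta\le1/4$ and $K=100n\le e^{cd}$, with $n$ even. Choose unit vectors $v_1,\dots,v_K$ orthogonal to a unit vector $e_0$, with pairwise inner products at most $1/2$. Set $x^j=(e_0+v_j)/\sqrt2$.

In the first two examples, the input is a uniformly chosen centre $x^j$ and the label is an independent fair sign. Every predictor therefore has test error $1/2$. The index $j(z)$ of the nearest centre is constant on each $B(x^j)$. In expectation, at most 1% of the training points share their centre with another. The neurons have identity covariance, so Theorem 2(a) gives $w\asymp\theta\sqrt d$.

### 5.2 Results

**The threshold $V\asymp nw^2$ is optimal.** Use one neuron per centre, and output $\operatorname{sign}a_{j(z)}$. For each example $(x^j,y)$ in $A$, let $\mathcal B$ add $2\tau yx^j$ to $\mu_j$. Then $V(\mathbf s)\le2n\tau^2$, and an unshared centre has $\bar\mu_j=\tau yx^j$. On its ball, the signal is at least $\tau(1-\theta)$. The noise is at most $|\langle g,x^j\rangle|+\theta\|g\|$, with $g$ standard Gaussian. Taking $\tau=C\theta\sqrt d$ gives $\mathbb E\,\ell_{\rm adv}\le0.02$ with $V(\mathbf s)=O(nw^2)$.

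**Averaging cannot be dropped.** Use one neuron for each labelling $\lambda\in\{\pm1\}^K$. Output the label that the most active neuron assigns to $j(z)$. The learner picks a labelling that fits the unshared centres, gives its neuron the mean $\tau e_0$, and sets all other means to zero.

On each ball the signal is at least $0.45\tau$. With probability $0.99$, all $2^K$ noise terms on that ball are $O(\sqrt K+\theta\sqrt d)$. Hence $\mathbb E\,\ell_{\rm adv}\le0.02$ is achieved with $\mathrm{KL}=\tau^2/2=O(n+w^2)$ relative to the centred prior. This is $o(nw^2)$ as $n,w\to\infty$, yet the test error is $1/2$.

**One neuron is extremal.** Let $\|x\|=1$ and $h(z)=\operatorname{sign}\langle\mu+g,z\rangle$, with $\mu=\psi x/\cos\theta$ and true label $+1$. Then $p=\Phi(-\psi)$. The draw is correct on $B(x)$ exactly when $\langle\mu+g,x\rangle>\theta\|\mu+g\|$. For $\theta=t/\sqrt d$, this has probability $\Phi(\psi-t)+o(1)$, matching Theorem 4.

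Averaging $T$ draws replaces $g$ by $g/\sqrt T$. For $\psi\ge1$, the average is robust with probability $1/2$ once $T\ge C\theta^2d/\psi^2$, matching Corollary 1.

**The exponential dependence on depth is necessary.** In Theorem 2(b), take all hidden widths equal to $d$, $\sigma_l=1/\sqrt d$ and $\Lambda\ge20$. Let $x=e=(1,\dots,1)/\sqrt d$, let the hidden means be $\Lambda ee^\top$, and output the sign of a centred neuron. With probability at least $1-Le^{-d/2}$, all hidden noise matrices have norm at most 3.

Rescale each representation $\phi$ so that $\langle e,\phi\rangle=1$. The rescaled inputs lie within $1/2$ of $e$. A layer maps such points into the ball of radius $4.5$ around $\Lambda e$, and multiplies their distances by at most 3. On that ball, rescaling is $(2/\Lambda)$-Lipschitz and returns the points to within $1/2$ of $e$.

The final image of $B(x)$ therefore has diameter at most $(6/\Lambda)^{L-1}$. At depth $C\ln d$, both signs are predicted robustly, each with probability tending to $1/2$. Some hypothesis like Definition 2 is thus unavoidable.

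## 6 Conclusions

For Gaussian networks that do not collapse perturbations, ensemble robustness forces near-unanimity. This explains why accurate populations can have fragile members, and it fixes the order of the ensemble size needed for a defense. After averaging over subsamples, it also gives a generalization bound that improves with the input dimension.

The theory concerns Gaussian noise that is present at prediction time. It does not cover Bernoulli dropout or the variation of ordinary SGD across seeds. Convolutional layers fit Definition 1, but their resolution may be poor. Our constants are too large for numerical certificates. An efficient attack that exploits the noise of deeper layers remains open.

# Supplementary material

## 7 Technical Lemmas

For $t\ge0$ we use the standard bounds $\frac14e^{-2t^2/3}\le\Phi(-t)\le\frac12e^{-t^2/2}$. If $g_1,\dots,g_N$ are independent standard normals and $N\ge e^{t^2}$, they give
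$$\mathbb P\{\max_a g_a<t\}\le\exp(-e^{t^2/3}/4)\le4e^{-t^2/2},\tag{1}$$
because $y^{3/2}e^{-y/4}\le4$ for $y>0$.

Let $\rho$ be an $N\times N$ correlation matrix with nonnegative entries. For $Z\sim\mathcal N(0,\rho)$, define
$$J_\rho(t_1,\dots,t_N)=\mathbb P\{Z_a\le\Phi^{-1}(t_a)\text{ for all }a\}.$$
This function is nondecreasing and 1-Lipschitz in each coordinate. On $\{0,1\}^N$ it equals $\prod_at_a$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be jointly Gaussian vectors, each standard. Suppose their cross-covariances satisfy $\|C_{ab}\|_{\rm op}\le\rho_{ab}$ for $a\ne b$. Then for all $[0,1]$-valued functions $f_a$,*
$$\mathbb E\,J_\rho\big(f_1(\xi_1),\dots,f_N(\xi_N)\big)\le J_\rho\big(\mathbb Ef_1(\xi_1),\dots,\mathbb Ef_N(\xi_N)\big).$$

*Proof.* By $L^1$ approximation, we may take each $f_a$ smooth, with bounded derivatives and values in a compact subset of $(0,1)$. We may also take $\rho$ positive definite. To see this, replace $\rho$ by $(1-\varepsilon)\rho+\varepsilon I$ and $\xi_a$ by $\sqrt{1-\varepsilon}\,\xi_a+\sqrt\varepsilon\,\xi_a'$, with independent standard $\xi_a'$, and let $\varepsilon\to0$ at the end.

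Let $H(s)=\mathbb P\{Z_a\le s_a\text{ for all }a\}$, with partial derivatives $H_a$ and $H_{ab}$. For $a\ne b$ we have $H_{ab}\ge0$. The density $\pi$ of $Z$ satisfies $\sum_b\rho_{ab}\partial_b\pi(y)=-y_a\pi(y)$. Fix $y_a=s_a$ and integrate over $y_b\le s_b$ for $b\ne a$. This gives $\sum_b\rho_{ab}H_{ab}=-s_aH_a$. Hence, with $s_a=\Phi^{-1}(t_a)$,
$$\partial_a\partial_bJ_\rho=\frac{H_{ab}}{\varphi(s_a)\varphi(s_b)}\quad(a\ne b),\qquad\partial_a^2J_\rho=\frac{H_{aa}+s_aH_a}{\varphi(s_a)^2}=-\sum_{b\ne a}\frac{\rho_{ab}H_{ab}}{\varphi(s_a)^2}.$$

Realize $(\xi_a)_a$ as the time-one value of a Brownian motion $(\beta_a)_a$ with the same covariance. The martingales $Y_a(t)=\mathbb E[f_a(\xi_a)\mid\beta_a(t)]$ satisfy $dY_a=\langle b_a,d\beta_a\rangle$ for bounded adapted vectors $b_a$. Put $s_a=\Phi^{-1}(Y_a)$ and $v_a=b_a/\varphi(s_a)$. By Itô's formula, the drift of $J_\rho(Y(t))$ is
$$\frac12\sum_{a<b}H_{ab}\Big(2\langle v_a,C_{ab}v_b\rangle-\rho_{ab}\big(\|v_a\|^2+\|v_b\|^2\big)\Big)\le0.$$
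Comparing expectations at times 0 and 1 proves the lemma. ∎

**Lemma 2 (Comparison through all layers).** *Fix inputs $z_1,\dots,z_N$ and put $p_a=\mathbb P\{h(z_a)\in E\}$. Let $\mathcal G$ be the event that $c_i(z_a,z_b)\le\rho_{ab}$ for all $i$ and all $a\ne b$. Then*
$$\mathbb P\{\mathcal G,\text{ and }h(z_a)\notin E\text{ for all }a\}\le J_\rho(1-p_1,\dots,1-p_N).$$

*Proof.* Write $\omega_i=\mu_i+\Sigma_i^{1/2}g_i$ with $g_i$ standard Gaussian. Let $\mathcal F_i=\sigma(g_1,\dots,g_i)$ and $Y_a^i=\mathbb P\{h(z_a)\notin E\mid\mathcal F_i\}$. On input $z_a$, the rest of the computation sees the first $i$ blocks only through their outputs. So $Y_a^i$ is a function of those outputs.

Condition on $\mathcal F_{i-1}$. This fixes the subspaces $S_i(z_a)$. Let $\xi_a$ be the coordinates of $P_{S_i(z_a)}g_i$ in an orthonormal basis of $S_i(z_a)$. The output of block $i$ on $z_a$ is a function of $\xi_a$. Hence $Y_a^i=f_a(\xi_a)$ for some $f_a$ with $\mathbb Ef_a(\xi_a)=Y_a^{i-1}$. The cross-covariance of $\xi_a$ and $\xi_b$ has norm $c_i(z_a,z_b)$.

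Let $\mathcal G_i$ be the event that the correlation condition holds for blocks $1,\dots,i$. It belongs to $\mathcal F_{i-1}$. Lemma 1 gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_i}J_\rho(Y^i)\big]\le\mathbb E\big[\mathbf 1_{\mathcal G_i}J_\rho(Y^{i-1})\big]\le\mathbb E\big[\mathbf 1_{\mathcal G_{i-1}}J_\rho(Y^{i-1})\big].$$
Iterate from $i=m$ down to $i=1$, noting that $Y^m\in\{0,1\}^N$. ∎

**Lemma 3 (One ReLU layer).** *Let $W$ be a hidden layer of width $m$ as in Theorem 2(b). Let $u,v$ be nonzero with $\sin\angle(u,v)\ge s>0$. With probability at least $1-3e^{-c_\Lambda m}$, the vectors $(Wu)_+$ and $(Wv)_+$ are nonzero and the sine of their angle is at least $c_\Lambda s$.*

*Proof.* By homogeneity, take $\sigma_l=\|u\|=\|v\|=1$. We may assume $m\ge4$. Put $a=Wu$ and $b=Wv$. Since $\|\mathbb Ea\|^2+\|\mathbb Eb\|^2\le2\Lambda^2m$, at least $m/2$ indices satisfy $|\mathbb Ea_i|,|\mathbb Eb_i|\le2\Lambda$. For such an index, each of $a_i$ and $b_i$ is positive with probability at least $\pi_0=\Phi(-2\Lambda)$. Form $\lfloor m/4\rfloor$ disjoint pairs of such indices, and put $\varepsilon=\pi_0^2/2$.

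Consider a pair $(i,j)$. Given $(a_i,a_j)$, the variables $b_i$ and $b_j$ are independent Gaussians with variances at least $\min_\lambda\|v-\lambda u\|^2\ge s^2$. Choose a line through the origin containing $((a_i)_+,(a_j)_+)$. The point $(b_i,b_j)$ lies within $\varepsilon s$ of this line with probability at most $\varepsilon$. So, with probability at least $\pi_0^2-\varepsilon=\varepsilon$, both $b_i$ and $b_j$ are positive and the point is farther away. In that case the pair contributes at least $\varepsilon^2s^2$ to $\|b_+-\lambda a_+\|^2$, for every $\lambda$.

Different pairs are independent. By Chernoff's bound, $\operatorname{dist}(b_+,\mathbb Ra_+)\ge c_\Lambda s\sqrt m$ except with probability $e^{-c_\Lambda m}$. Moreover, $\|b_+\|\le3\Lambda\sqrt m$ except with probability $e^{-m/2}$, and $a_+\ne0$ except with probability $(1-\pi_0)^{m/2}$. Dividing the distance by $\|b_+\|$ and decreasing $c_\Lambda$ finishes the proof. ∎

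**Lemma 4 (Shifting the means).** *Let $p_\mu(x,y)=\mathbb P_{h\sim\Delta_\mu,z\sim\nu_x}\{h(z)\ne y\}$ and $\gamma_\mu=\sqrt{\ln(1/p_\mu)}$. Then $\gamma_{\mu'}\ge\gamma_\mu-\|\mu-\mu'\|_\Sigma$ pointwise.*

*Proof.* This is the usual change of measure. Put $R=\|\mu-\mu'\|_\Sigma$. The two weight distributions are equivalent, so we may assume $0<R<\gamma_\mu<\infty$. For $r>1$, Hölder's inequality gives $p_{\mu'}\le p_\mu^{1-1/r}e^{(r-1)R^2/2}$. Taking $r=\sqrt2\gamma_\mu/R$ yields $p_{\mu'}\le\exp\big(-(\gamma_\mu-R/\sqrt2)^2\big)$. ∎

**Lemma 5 (Deleting examples).** *Let $I$ be a uniformly random set of $r\le n/4$ indices. Let $\bar\mu_{-I}$ be the average of $\mathcal B$ over subsamples of size $n_0=\lfloor n/2\rfloor$ that avoid $I$. For every $\mathbf s$,*
$$\mathbb E_I\|\bar\mu_{-I}-\bar\mu\|_\Sigma^2\le3rV(\mathbf s)/n.$$

*Proof.* The single-deletion step is that of Soloff et al. (2024). For a set $Q$ of $N>n_0$ indices, let $\mu_Q$ and $V_Q$ be the mean and variance of $\mathcal B(A)$ over subsamples $A\subset Q$. With $\pi=n_0/N$,
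$$\mu_{Q\setminus i}-\mu_Q=-\frac{\mathbb E\big[(\mathcal B(A)-\mu_Q)(\mathbf 1_{i\in A}-\pi)\big]}{1-\pi}.$$
The covariance matrix of $(\mathbf 1_{i\in A})_{i\in Q}$ has largest eigenvalue $\pi(1-\pi)N/(N-1)$. Bessel's inequality therefore gives
$$\frac1N\sum_{i\in Q}\|\mu_{Q\setminus i}-\mu_Q\|_\Sigma^2\le\frac{n_0\,V_Q}{(N-n_0)(N-1)}.$$

Delete the elements of $I$ one at a time, in random order. The successive means form a martingale. At each step $N\ge3n/4+1$, so the right side is at most $3V_Q/n$. Also $\mathbb EV_Q\le V(\mathbf s)$, by the law of total variance. Summing the $r$ orthogonal increments proves the claim. ∎

## 8 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $b=\sqrt{\ln(1/p)}$. We may assume $b<w$, so that $p\ge e^{-k}$. The set $U=\{z:\mathbb P_h\{h(z)\in E\}\ge p/2\}$ has $\nu(U)\ge p/2$. Draw $N=\lceil e^{2k}\rceil$ independent points from $\nu$ conditioned on $U$, and let $\rho_{aa'}=1-\alpha^2$ for $a\ne a'$. Averaged over these points,
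$$\mathbb P(\mathcal G^c)\le\frac{N^2}2\cdot\frac4{p^2}\,e^{-8k}\le8e^{-2k}.$$

Since $p/2\ge\Phi(-\sqrt2\,b)$, every point has $\Phi^{-1}(1-p_a)\le\sqrt2\,b$. Lemma 2 gives
$$q\le8e^{-2k}+\mathbb P\Big\{\sqrt{1-\alpha^2}\,g_0+\alpha\max_{1\le a\le N}g_a\le\sqrt2\,b\Big\},$$
with independent standard normals $g_a$. By (1), the maximum is at least $\sqrt{2k}$ except with probability $4e^{-k}$. When it is, the event above requires $\sqrt{1-\alpha^2}\,g_0\le-\sqrt2(w-b)$. This has probability at most $e^{-(w-b)^2}$.

Since $k\ge(w-b)^2$, we obtain $q\le13e^{-(w-b)^2}$. This is the first claim. The second follows from $b^2+(w-b)^2\ge w^2/2$. ∎

*Proof of Corollary 1.* If $T>e^{4k}$, then $T\ge4w^2$ and we are done. Otherwise, a union bound over the members shows that the ensemble has resolution $\alpha\sqrt{k/2}=w/\sqrt2$. By Jensen's inequality, it outputs $y'$ at $z\sim\nu_x$ with probability at least $p^T$. Theorem 1 gives
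$$\sqrt{T\ln(1/p)}\ge w/\sqrt2-\sqrt{\ln26}\ge w/\sqrt8.\qquad∎$$

## 9 Proof of Theorem 2

For independent $u,u'$, we have $\langle u,u'\rangle\le1/2$ except with probability $e^{-(d-1)/8}$. On this event,
$$0\le\cos\angle(z_u,z_{u'})=\cos^2\theta+\sin^2\theta\,\langle u,u'\rangle\le1-\tfrac12\sin^2\theta.$$
So the sine of this angle is at least $\sin\theta/\sqrt2$.

A linear map with condition number at most $\Lambda$ reduces a sine by a factor of at most $\Lambda$, because $\sin\angle(v,v')=\operatorname{dist}(v',\mathbb Rv)/\|v'\|$. Also, $1-|\cos|\ge\frac12\sin^2$. Hence a neuron whose two inputs have sine at least $s$ satisfies $c_i\le1-s^2/(2\Lambda^2)$.

Part (a) follows with $\alpha=\sin\theta/(2\Lambda)$ and $k=(d-1)/64$.

For (b), treat each neuron as a block. Apply Lemma 3 to the hidden layers in order, conditioning each time on the previous layers. Except with probability $e^{-(d-1)/8}+3Le^{-c_\Lambda d_*}$, the two inputs to every layer have sine at least $c_\Lambda^{L-1}\sin\theta/\sqrt2$. Under the assumption on $d_*$, this failure probability is at most $e^{-c'_\Lambda d_*}$. Take $\alpha=c_\Lambda^{L-1}\sin\theta/(2\Lambda)$ and $k=c'_\Lambda d_*/8$, and decrease the constant in the statement accordingly. ∎

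## 10 Proof of Theorem 3

Put $r=\big\lfloor n\min\{1/4,\;w^2/(3072V)\}\big\rfloor$. If $r=0$, the bound is trivial for large $C$. Otherwise $1/r\le6144(1+V/w^2)/n$. Put $\varepsilon=\sqrt{\ln(2/\delta)/(2r)}$.

Let $G(t)=\mathcal D\{\gamma_{\bar\mu}<t\}$, and let $\widehat G(t)$ be the corresponding fraction of the training set. Call $\mathbf s$ *bad* if $V(\mathbf s)\le V$ and
$$G(5w/16)>\widehat G(7w/16)+r^{-1/2}+\varepsilon.$$

Fix a bad $\mathbf s$, and draw $I$ as in Lemma 5. Each of the following events has probability at least $3/4$:

- $\|\bar\mu_{-I}-\bar\mu\|_\Sigma\le w/16$, by Lemma 5 and Markov's inequality.
- The fraction of $I$ with $\gamma_{\bar\mu}<7w/16$ is at most $\widehat G(7w/16)+r^{-1/2}$, by Chebyshev's inequality.

Suppose both occur. By Lemma 4, the set $\Gamma=\{\gamma_{\bar\mu_{-I}}<6w/16\}$ contains $\{\gamma_{\bar\mu}<5w/16\}$ and is contained in $\{\gamma_{\bar\mu}<7w/16\}$. So $\mathcal D(\Gamma)$ exceeds the fraction of $I$ lying in $\Gamma$ by more than $\varepsilon$.

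Now draw $\mathbf s$ and $I$ together. The set $\Gamma$ depends only on the examples outside $I$. By Hoeffding's inequality, such a deviation has probability at most $e^{-2r\varepsilon^2}$. Hence $\mathbb P\{\mathbf s\text{ is bad}\}\le2e^{-2r\varepsilon^2}=\delta$.

Finally, suppose that $\mathbf s$ is not bad and $V(\mathbf s)\le V$, and let $\mu$ be as in the theorem. Wherever $\gamma_{\bar\mu}\ge5w/16$, Lemma 4 gives $p_\mu\le e^{-w^2/16}$. Thus
$$\mathcal L(\Delta_\mu)\le G(5w/16)+e^{-w^2/16}.$$

Let $q_i$ be the probability that $h\sim\Delta_\mu$ is correct on all of $B(x_i)$. If $\gamma_{\bar\mu}(s_i)<7w/16$, then $\gamma_\mu(s_i)<w/2$, and Theorem 1 gives $q_i\le13e^{-w^2/4}$. So for every $i$,
$$\mathbf 1\{\gamma_{\bar\mu}(s_i)<7w/16\}\le(1-q_i)+13e^{-w^2/4}.$$
Averaging over $i$ gives $\widehat G(7w/16)\le\ell_{\rm adv}(\Delta_\mu)+13e^{-w^2/4}$. Combining these bounds with the fact that $\mathbf s$ is not bad proves the theorem. ∎

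## 11 Proof of Theorem 4

Put $D=d-1$ and $\psi=\Phi^{-1}(1-(1-\eta)p)$. The set $U$ of directions $u$ with $\mathbb P_h\{h(z_u)\in E\}\ge(1-\eta)p$ has spherical measure at least $\eta p$.

Apply Lemma 2 to finite subsets of $U$, with $\rho_{ab}=\cos\angle(z_a,z_b)\ge\cos2\theta\ge0$. Let these subsets increase to a countable dense subset of $U$. This gives
$$q\le\mathbb P\Big\{g_0\cos\theta+\sin\theta\,\sup_{u\in U}\langle g,u\rangle\le\psi\Big\},$$
where $g_0\in\mathbb R$ and $g\in\mathbb R^D$ are independent standard Gaussians.

We have $\|g\|\ge(1-\eta/2)\sqrt D$ except with probability $e^{-\eta^2D/4}$. By the Brunn–Minkowski inequality, two subsets of the unit sphere of $\mathbb R^D$ at distance at least $t\le1$ have measures whose product is at most $e^{-Dt^2/4}$. Hence $g/\|g\|$ lies within $\sqrt\eta$ of $U$ except with probability $e^{-\eta D/4}/(\eta p)$.

Outside these two events, the supremum is at least $(1-\eta/2)^2\sqrt D\ge(1-\eta)\sqrt D$. Integrating over $g_0$ proves the bound. ∎

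## 12 Proof of Theorem 5

We use two published results.

- *Algorithmic transport* (Beigi et al., 2025). Given a standard Gaussian vector in $\mathbb R^{n'}$ and a membership oracle for a set of Gaussian measure $p$, one can output a sample of the Gaussian conditioned on that set. The expected time is $\mathrm{poly}(n'/p)$, and the expected squared distance from the input is $O(\ln(2/p))$.
- *Reverse hypercontractivity* (Borell, 1982). If $\zeta,\zeta'$ are standard Gaussian vectors with correlation $1/2$, then $\mathbb P\{\zeta\in A,\zeta'\in A'\}\ge\mathbb P(A)^2\,\mathbb P(A')^2$.

Normalize $\|x\|=1$, put $D=d-1$, and identify $x^\perp$ with $\mathbb R^D$. Let $g=Gx$, and let $G'$ be the restriction of $G$ to $x^\perp$. These are independent, and $Gz_u=g\cos\theta+G'u\sin\theta$. For a standard Gaussian $\xi\in\mathbb R^m$, define
$$\pi(v,u)=\mathbb P_\xi\{F(z_u,\,v\cos\theta+\xi\sin\theta)\in E\},\qquad\pi(v)=\mathbb E_u\pi(v,u).$$
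Then $p=\mathbb E\pi(g)\ge p_0$.

**Step 1: choose a target.** Draw fresh standard Gaussians $\zeta\in\mathbb R^D$ and $\xi\in\mathbb R^m$. Transport $(g,\zeta,\xi)$ to the set where $F(z_{\zeta/\|\zeta\|},\,g\cos\theta+\xi\sin\theta)\in E$. The first component $g^*$ of the output has density $\pi(\cdot)/p$ with respect to the Gaussian measure. With probability at least $0.98$,
$$\pi(g^*)\ge p_0/100\qquad\text{and}\qquad\|g^*-g\|^2\le C_0\ln(2/p_0).$$
Condition on such a pair $(g,g^*)$. The matrix $G'$ has not yet been used.

**Step 2: steer and search.** Write $g^*-g=Rv$ with $\|v\|=1$, and put $\kappa=2R\cot\theta/\sqrt D$. Taking the constant $C$ in the theorem large makes $\kappa$ smaller than any prescribed absolute constant. In particular, $\kappa\le1/2$.

Let $N=\lceil(2/p_0)^{C_1}\rceil$. With independent standard Gaussians $e_0,\dots,e_N\in\mathbb R^D$, set
$$\zeta_0=\kappa G'^\top v+\sqrt{1-\kappa^2}\,e_0,\qquad\zeta_j=\tfrac12\zeta_0+\tfrac{\sqrt3}2e_j,\qquad u_j=\zeta_j/\|\zeta_j\|.$$
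The algorithm tests $z_{u_1},\dots,z_{u_N}$ and returns any success.

**Analysis.** Each $\zeta_j$ is a standard Gaussian. Given all of them, $G'=\kappa v\zeta_0^\top+\Sigma^{1/2}\widetilde G$, where $\Sigma=I-\kappa^2vv^\top$ and $\widetilde G$ is a standard Gaussian matrix. Hence
$$Gz_{u_j}=g^*\cos\theta+\big(\delta_jv+\Sigma^{1/2}\widetilde Gu_j\big)\sin\theta,\qquad\delta_j=\kappa\big(\langle\zeta_0,u_j\rangle-\sqrt D/2\big).$$

Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\delta_j,1-\kappa^2)$. Then
$$\int\frac{f_0^2}{f_1}=\frac{1-\kappa^2}{\sqrt{1-2\kappa^2}}\,e^{\delta_j^2/(1-2\kappa^2)}\le2e^{2\delta_j^2}.$$
By Cauchy–Schwarz, test $j$ succeeds with conditional probability at least $\frac12\pi(g^*,u_j)^2e^{-2\delta_j^2}$.

Put $\beta=p_0/200$. Choose $C_1$ so large that $\beta^2/2\ge N^{-1/100}$ and $N$ exceeds a large absolute constant. Then choose $C$ large. We need three events.

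1. *At least $\sqrt N$ indices have $\pi(g^*,u_j)\ge\beta$.* The set $U$ of vectors whose direction satisfies this inequality has Gaussian measure at least $\beta$. Apply reverse hypercontractivity to $U$ and the set of $\zeta_0$ with $\mathbb P\{\zeta_1\in U\mid\zeta_0\}<\beta^2/100$. It shows that the latter set has measure at most $0.01$. Given $\zeta_0$, the $\zeta_j$ are independent, and $N\beta^2/100\ge2\sqrt N$. By Chernoff's bound, the event has probability at least $0.98$.
2. *For all $j$, $2\delta_j^2\le\frac1{100}\ln N$.* We have $\langle\zeta_0,u_j\rangle=\frac12\|\zeta_j\|+\frac{\sqrt3}2Z_j$, with $Z_j$ standard normal. So with probability at least $0.99$, every $|\delta_j|$ is at most $C_2\kappa\sqrt{\ln N}$. This suffices because $\kappa$ is small.
3. *For all $i\ne j$, $|\langle u_i,u_j\rangle|\le1/2$.* The vectors $\zeta_i$ and $\zeta_j$ have correlation $1/4$, so each pair fails with probability $O(e^{-cD})$. Since $\ln N=O(D/C^2)$, the event has probability at least $0.99$.

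On these events, at least $\sqrt N$ tests each succeed with conditional probability at least $N^{-1/50}$. Their outcomes are functions of the vectors $\widetilde Gu_j$, whose cross-covariances have norm at most $1/2$. By Lemma 1, they all fail with probability at most
$$\mathbb P\Big\{g_0+\max_{1\le a\le\lceil\sqrt N\rceil}g_a\le\tfrac15\sqrt{2\ln N}\Big\},$$
with independent standard normals $g_a$. By (1) with $t=\sqrt{(\ln N)/2}$, this is at most $0.01$ for large $N$. The total failure probability is at most $0.07$. ∎
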